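# Generalized Nash equilibrium seeking with biased agents whose susceptibility may vanish

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study generalized Nash equilibrium (GNE) seeking under partial-decision information when a susceptibility scales the averaging of each estimate. The game is strongly monotone and Lipschitz, with box and affine coupling constraints, and the graph is undirected and connected. Each susceptibility is either an arbitrary sequence bounded away from zero, or a Lipschitz function of the estimate concerned, with arbitrary zeros. For a single-loop algorithm with constant step-sizes, we prove that the estimates converge to the variational GNE if and only if no zero traps an estimate away from its equilibrium value. Convergence is then linear if no susceptibility vanishes at the equilibrium. If some vanish there like powers, the largest exponent being $p$, the sharp rate is $k^{-1/p}$. For affine pseudogradients, we also identify the limit when the criterion fails. A counterexample shows that the original convergence theorem for this model does not hold in its stated generality.**

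## I. Introduction

Under partial-decision information, the agents in a GNE problem learn their opponents' decisions by averaging estimates with their neighbors. Constant-step algorithms for strongly monotone games were given in [3], [4]. Recent work addresses merely monotone Nash games [5] and nonlinear shared constraints [6], [7]. In these papers, an agent's response to its neighbors does not depend on what it currently believes.

Polar opinion dynamics [8], [9] introduce such a dependence through a *susceptibility* that multiplies the averaging step. Franci, Fabiani and Zino [1] brought this model to GNE seeking. Their Theorem 1 asserts convergence of a relaxed forward-backward scheme, without a rate, when all susceptibilities are at least some $\sigma>0$. Their later paper [10] obtains two algorithms for Nash games from a convergence rate of the opinion dynamics. (We rely on its abstract for this description.)

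The bound $\sigma>0$ excludes the attitudes that motivate the model. Stubborn extremist (SE), stubborn positive (SP) and stubborn neutral (SN) agents have susceptibilities $1-t^2$, $(1-t)/2$ and $t^2$. All three vanish somewhere on the interval $[0,1]$ used in [1]. Moreover, the consensus gain required in [1] diverges as $\sigma\to0$.

We remove this bound while keeping the assumptions of [1] on the game and the graph. Our contribution has four parts.

1. We give a necessary and sufficient condition for the estimates of a constant-step algorithm to converge to the variational GNE (v-GNE). Susceptibilities may vanish, provided that those which do are Lipschitz in the estimate concerned, and that the agent being estimated gives unit weight to its neighbors' feedback.
2. We determine the last-iterate rate when the zeros have power order. No other decision rule can improve its exponent.
3. For affine pseudogradients, we prove convergence from every admissible initialization and characterize the limit. For strongly monotone affine games, this answers the question in [1, §VI] of how susceptibility shapes the outcome.
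4. We give a counterexample to [1, Th. 1]. Our algorithm converges linearly for all the susceptibilities allowed there.

To our knowledge, these are the first GNE seeking guarantees that allow vanishing susceptibility.

The analysis treats the reciprocal of a susceptibility as a Hessian metric [11], which leads to a Bregman Lyapunov function. For centralized Bregman methods, Azizian et al. [12] obtained rates that correspond to $k^{-1/p}$ with $p<2$. For $p\ge2$, which includes SN agents, the Bregman distance to the equilibrium is infinite. This obstacle is studied in [13] for mirror descent with logarithmic barriers. We overcome it with a family of truncated Bregman functions. Other borrowed tools are credited where they appear.

*Notation:* $\mathrm N_\Omega$ is the normal cone of $\Omega$, and $\mathrm N_+$ that of the nonnegative orthant. $\mathrm{VI}(G,\mathcal Y)$ is the problem of finding $y^\circ\in\mathcal Y$ with $\langle G(y^\circ),y-y^\circ\rangle\ge0$ for all $y\in\mathcal Y$. We write $\Delta u^k=u^{k+1}-u^k$, and $f\asymp g$ if $f/g$ lies between two positive constants.

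*Graph theory:* The graph has weights $w_{ij}=w_{ji}\ge0$, maximum weighted degree $\bar d$ and Laplacian $L$, so $\|L\|\le2\bar d$. We set $L_n=L\otimes I_n$. Deleting row $i$ and column $i$ from the Laplacian of a connected graph leaves a positive definite matrix. Let $s_0>0$ be the smallest eigenvalue among these $N$ matrices.

## II. Problem formulation

Each of $N\ge2$ agents solves
$$
\min_{x_i\in\Omega_i}J_i(x_i,x_{-i})\quad\text{s.t.}\quad Cx=\textstyle\sum_jC_jx_j\le b,\tag{1}
$$
where $x=\mathrm{col}(x_i)\in\mathbb R^n$ and $b\in\mathbb R^m$. Let $F(x)=\mathrm{col}(\nabla_{x_i}J_i(x))$, $\Omega=\prod_i\Omega_i$ and $\mathcal X=\{x\in\Omega: Cx\le b\}$.

*Standing Assumption 1:* Each $J_i$ is convex and $\mathcal C^1$ in $x_i$. The map $F$ is $\eta$-strongly monotone and $\ell$-Lipschitz on $\mathbb R^n$. □

*Standing Assumption 2:* $\Omega=\prod_{h=1}^n\Omega^h$, where the $\Omega^h$ are compact intervals of length at most $\omega$. Some $x^s\in\Omega$ satisfies $Cx^s<b$. □

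*Definition 1:* The v-GNE $x^*$ is the unique solution of $\mathrm{VI}(F,\mathcal X)$ [2, Th. 2.3.3]. Its multipliers are the vectors $\bar\lambda$ with
$$
0\in F(x^*)+C^\top\bar\lambda+\mathrm N_\Omega(x^*),\qquad Cx^*-b\in\mathrm N_+(\bar\lambda).\tag{2}
$$

*Standing Assumption 3:* The graph is undirected and connected. □

Agent $i$ stores $y_i\in\mathbb R^n$, which consists of $x_i$ and its estimates of the other decisions. The scalar entries of $y=\mathrm{col}(y_i)$ are indexed by $e=(i,h)$. We call $e$ an *own entry* if agent $i$ controls coordinate $h$, and a *belief* otherwise. The matrix $\mathcal R=\mathrm{diag}(\mathcal R_i)$ selects the own entries, so $\mathcal Ry=x$. The extended pseudogradient $F_p(y)=\mathrm{col}(\nabla_{x_i}J_i(y_i))$ is $\ell$-Lipschitz.

## III. GNE seeking with vanishing susceptibility

### A. Opinion dynamics and reachable beliefs

Let $g^k=L_ny^k$. As in [1], each belief follows
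$$
y_e^{k+1}=y_e^k-\kappa\,a_e^k\,g_e^k .\tag{3}
$$
Own entries also carry weights $a_e^k$, used in §III-C. We write $A^k=\mathrm{diag}(a_e^k)$, with $i$-th block $A_i^k$.

*Standing Assumption 4:* Each belief $e=(i,h)$ is assigned one of two types.

- *Persistent:* $a_e^k\in[\sigma,1]$ for all $k$, where $\sigma>0$. The sequence may depend arbitrarily on time and on the history of the network.
- *Polar:* $a_e^k=a_e(y_e^k)$ for an $\ell_a$-Lipschitz function $a_e:\Omega^h\to[0,1]$.

The own entry of coordinate $h$ has $a_e^k=1$ if some belief about $h$ is polar, and arbitrary $a_e^k\in[0,1]$ otherwise. Finally, $0<\kappa\bar d<1$, and $16\kappa\bar d(1+\ell_a\omega)\le1$ if some belief is polar. □

The susceptibilities of [1] are those for which every belief is persistent.

A polar belief is *frozen* if $a_e(y_e^0)=0$, and *mobile* otherwise. Each belief has a *cell* $I_e$:

- for a persistent belief, $I_e=\Omega^h$;
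- for a frozen belief, $I_e=\{y_e^0\}$;
- for a mobile belief, $I_e$ is the closure of the component of $\{t\in\Omega^h:a_e(t)>0\}$ that contains $y_e^0$.

*Lemma 1:* Let $y^0\in\Omega^N$, and let the decisions $x^k\in\Omega$ be chosen by any rule. Then $y_e^k\in I_e$ for all beliefs and all $k$. A mobile belief has $a_e^k>0$ for all $k$, and
$$
|a_e(t)-a_e^k|\le\kappa\ell_a|g_e^k|\,a_e^k\le a_e^k/16\tag{4}
$$
for every $t$ between $y_e^k$ and $y_e^{k+1}$. If $a_e(t_0)=0$, then $|\Delta y_e^k|\le|y_e^k-t_0|/16$. □

*Proof:* Since $\kappa\bar d<1$, (3) is a convex combination of points of $\Omega^h$. Hence $y^k\in\Omega^N$ and $|g_e^k|\le\bar d\omega$. The Lipschitz bound gives (4), so a mobile belief never reaches or crosses a zero. The last claim follows from $a_e^k\le\ell_a|y_e^k-t_0|$. ■

The estimates can therefore converge to $\mathbf 1_N\otimes x^*$ only if
$$
x_h^*\in I_e\quad\text{for every polar belief }e=(i,h).\tag{5}
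$$

### B. The zero-finding problem

*Standing Assumption 5:* The consensus gain satisfies $c\ge2\ell^2/(\eta s_0)$. □

Define
$$
G(y)=\mathcal R^\top F_p(y)+cL_ny,\qquad \mathcal Y=\{y:\mathcal Ry\in\mathcal X,\ y_e\in I_e\text{ for all beliefs}\}.
$$

*Definition 2:* A *biased equilibrium* is a solution of $\mathrm{VI}(G,\mathcal Y)$. □

One exists because $G$ is continuous and $\mathcal Y$ is nonempty, compact and convex. Under (5), $\mathbf 1_N\otimes x^*$ is a biased equilibrium.

Given a biased equilibrium $y^\circ$, set $x^\circ=\mathcal Ry^\circ$, $g^\circ=L_ny^\circ$ and $f^\circ=\mathcal RG(y^\circ)$. Tildes denote deviations from these values, such as $\tilde y=y-y^\circ$ and $\tilde g=L_n\tilde y$.

Let $\mathbf C=\mathrm{diag}(C_i)$, $\mathbf b=\mathbf 1_N\otimes b/N$ and $B=L_m^{1/2}$. For $u=\mathrm{col}(x,\zeta,\lambda)$, define the monotone operators
$$
\mathcal M(u)=\begin{bmatrix}\mathrm N_\Omega(x)+\mathbf C^\top\lambda\\-B\lambda\\ \mathrm N_+(\lambda)+\mathbf b-\mathbf Cx+B\zeta\end{bmatrix},\qquad
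\mathcal M^\circ(u)=\mathcal M(u)+\begin{bmatrix}f^\circ+x-x^\circ\\0\\0\end{bmatrix},
$$
and let $\mathcal U=\mathrm{zer}\,\mathcal M^\circ$. The range of $B$ consists of the vectors whose blocks sum to zero. Thus, for every $x$, there is $\zeta(x)$ with
$$
\mathbf b-\mathbf Cx+B\zeta(x)=\mathbf 1_N\otimes(b-Cx)/N.\tag{6}
$$

*Proposition 1:* Let $y^\circ$ be a biased equilibrium.

(a) Every belief satisfies $g_e^\circ(t-y_e^\circ)\ge0$ for all $t\in I_e$.

(b) A belief with $g_e^\circ\ne0$ is polar and has $a_e(y_e^\circ)=0$.

(c) $\mathcal U$ is nonempty and closed, and its points have $x=x^\circ$ and $\lambda=\mathbf 1_N\otimes\bar\lambda$. If $y^\circ=\mathbf 1_N\otimes x^*$, then $\bar\lambda$ satisfies (2). □

*Proof:* Since $\mathcal Y$ is a product, (a) holds and $x^\circ$ minimizes $\langle f^\circ,\cdot\rangle$ over $\mathcal X$.

If $g_e^\circ>0$, then $y_e^\circ=\min I_e$ by (a), and some neighbor holds a smaller value. Hence $\min I_e>\min\Omega^h$, so $e$ is polar and $\min I_e$ is a zero of $a_e$. The case $g_e^\circ<0$ is symmetric.

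Linear programming duality gives a multiplier $\bar\lambda$ for $x^\circ$. By (6), $\mathrm{col}(x^\circ,\zeta(x^\circ),\mathbf 1_N\otimes\bar\lambda)\in\mathcal U$. The graph of $\mathcal M^\circ$ is closed, and strong monotonicity in $x$ forces $x=x^\circ$ on $\mathcal U$. The second row of $\mathcal M^\circ$ gives consensus of $\lambda$. The first row and the sum of the blocks of the third give (2). ■

### C. Algorithm design

**Algorithm 1.** Initialize $y^0\in\Omega^N$, $\lambda_i^0\ge0$ and $z_i^0=0$. At iteration $k$, agent $i$ receives $(y_j^k,\lambda_j^k)$ from its neighbors, updates its beliefs by (3), and sets
$$
\begin{aligned}
x_i^{k+1}&=\mathrm{proj}_{\Omega_i}\big[x_i^k-\alpha\big(\nabla_{x_i}J_i(y_i^k)+C_i^\top\lambda_i^k+c\,\mathcal R_iA_i^kg_i^k\big)\big],\\
z_i^{k+1}&=z_i^k+\alpha\textstyle\sum_jw_{ij}(\lambda_i^k-\lambda_j^k),\\
\lambda_i^{k+1}&=\mathrm{proj}_{\mathbb R^m_{\ge0}}\big[\lambda_i^k+\alpha\big(C_i(2x_i^{k+1}-x_i^k)-b/N-2z_i^{k+1}+z_i^k\big)\big].
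\end{aligned}
$$

This is a Condat–Vũ iteration [14], [15], as in [3], written with one communication round as in [4]. Unlike [1], it has no relaxation, it extrapolates in the dual update, and it does not tie $\kappa$ to $\alpha c$. Letting estimates move faster than decisions is a familiar device for unbiased agents [18].

Set $\mu=\eta/(2N+2)$. Let
$$
\gamma=\frac{Nc^2}{\mu\sigma\kappa(1-\kappa\bar d)}
$$
if some belief is persistent, and $\gamma=0$ otherwise. Put $\Theta=\ell+2\bar d(c+\gamma)$.

*Standing Assumption 6:* $0<\alpha\le\mu/(16\Theta^2)$ and $2\alpha(\|\mathbf C\|+\sqrt{2\bar d})\le1$. □

If all beliefs are polar, then $c$ and $\alpha$ do not depend on the susceptibilities, and $\kappa$ depends on them only through $\ell_a$.

Write $z^k=B\zeta^k$ with $\zeta^k\in\mathrm{range}\,B$, and let $f^k=F_p(y^k)+c\mathcal RA^kg^k$. With $H=[\mathbf C\ \ {-B}]$, the three updates read
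$$
-\Phi\,\Delta u^k-\mathrm{col}(f^k,0,0)\in\mathcal M(u^{k+1}),\qquad
\Phi=\frac I\alpha-\begin{bmatrix}0&H^\top\\H&0\end{bmatrix}\succeq\frac I{2\alpha}.\tag{7}
$$

## IV. Convergence analysis

Throughout Lemmas 2–5 and Propositions 2–3, either (5) holds and $y^\circ=\mathbf 1_N\otimes x^*$, or $F$ is affine and $y^\circ$ is any biased equilibrium. The letter $K$ denotes positive constants that may change from line to line. They do not depend on time or on the truncation levels $\varepsilon,\beta$ below. Set
$$
E_k=\tfrac12\mathrm{dist}_\Phi(u^k,\mathcal U)^2,\qquad r_k=\|\tilde y^k\|+\mathrm{dist}(u^k,\mathcal U),\qquad \xi_e^k=|\tilde y_e^k|.
$$

The first lemma is a version of the restricted monotonicity property in [3].

*Lemma 2:* For every $y$, with $v=\tilde y-\mathbf 1_N\otimes\tilde x$, we have $\tilde y^\top L_n\tilde y\ge s_0\|v\|^2$ and
$$
\langle F_p(y)-F_p(y^\circ),\tilde x\rangle+\tfrac c2\,\tilde y^\top L_n\tilde y\ge\mu\|\tilde y\|^2 .
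$$
In particular, the biased equilibrium is unique when $F$ is affine. □

*Proof:* The first claim holds because $v$ vanishes on own entries and $L_nv=L_n\tilde y$. In both cases considered, $F_p(y^\circ+\mathbf 1_N\otimes\tilde x)-F_p(y^\circ)=F(x)-F(x^\circ)$. The left side is therefore at least
$$
\eta\|\tilde x\|^2-\ell\|\tilde x\|\|v\|+\tfrac{\ell^2}\eta\|v\|^2\ge\tfrac\eta2(\|\tilde x\|^2+\|v\|^2)\ge\mu\|\tilde y\|^2 .
$$
For affine $F$, this shows that $G$ is strongly monotone. ■

*Lemma 3:* The sequence $u^k$ is bounded, $\|f^k-f^\circ\|\le(\ell+2c\bar d)\|\tilde y^k\|$, and
$$
\Delta E_k\le-\tfrac1{4\alpha}\|\Delta u^k\|^2-\langle f^k-f^\circ,\tilde x^k+\Delta x^k\rangle,\tag{8}
$$
$$
r_k\le K(\|\tilde y^k\|+\|\Delta u^k\|),\qquad r_{k+1}\le Kr_k.\tag{9}
$$

*Proof:* Let $u^s=\mathrm{col}(x^s,\zeta(x^s),0)$ and $\pi=\mathbf 1_N\otimes(b-Cx^s)/N>0$. By (6), $\mathrm{col}(0,0,\pi)\in\mathcal M(u^s)$. Monotonicity, (7) and boundedness of $f^k$ give
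$$
\tfrac12\|u^{k+1}-u^s\|_\Phi^2-\tfrac12\|u^k-u^s\|_\Phi^2\le K-\tfrac12\|\Delta u^k\|_\Phi^2-\langle\pi,\lambda^{k+1}\rangle .
$$
Whenever the left side is positive, $\Delta u^k$ and $\lambda^{k+1}$ are bounded by a constant. The multiplier update then bounds the entries of $z^{k+1}$ from below. Since $\sum_iz_i^{k+1}=0$, it also bounds $z^{k+1}$, and hence $u^{k+1}$. Thus $u^k$ is bounded.

If no belief about $h$ is polar, Proposition 1(b) and $\sum_ig^\circ_{(i,h)}=0$ show that $g^\circ$ vanishes on the own entry of $h$. Consequently,
$$
f^k-f^\circ=F_p(y^k)-F_p(y^\circ)+c\mathcal RA^k\tilde g^k,\tag{10}
$$
which gives the bound on $f^k-f^\circ$. For (8), apply monotonicity of $\mathcal M$ to $u^{k+1}$ and the $\Phi$-projection of $u^k$ onto $\mathcal U$.

For (9), we use Robinson's theorem [16, Prop. 1], as is standard for primal-dual methods [17]. It states that, if the graph of a multifunction $P$ is a finite union of polyhedra, then there are $\delta_0,K>0$ such that every point of $P(w)$ is within $K\|w\|$ of $P(0)$ whenever $\|w\|\le\delta_0$. Take $P=(\mathcal M^\circ)^{-1}$. By (7), $\mathcal M^\circ(u^{k+1})$ contains a vector $w$ with $\|w\|\le K(\|\tilde y^k\|+\|\Delta u^k\|)$. Hence $\mathrm{dist}(u^{k+1},\mathcal U)\le K\|w\|$, where boundedness covers the case $\|w\|>\delta_0$. This proves the first bound.

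Finally, (8) and Young's inequality give $E_{k+1}\le E_k+K\|\tilde y^k\|^2$. Proposition 1(b) gives $|a_e^kg_e^k|\le K\|\tilde y^k\|$ for every belief. Together these prove the second bound. ■

For a mobile belief and $\varepsilon\ge0$, define the truncated Bregman function
$$
D_e^\varepsilon(y)=\int_{y_e^\circ}^{y}\frac{\psi(t)}{a_e(t)}\,dt\ \ge0,\qquad
\psi(t)=\mathrm{sign}(t-y_e^\circ)\,\big(|t-y_e^\circ|-\varepsilon\big)_+ .
$$
It is finite along the trajectory if $\varepsilon>0$, but it may be infinite if $\varepsilon=0$. For a frozen belief, set $D_e^\varepsilon=0$.

*Lemma 4:* For every polar belief and every $\varepsilon>0$,
$$
\frac{D_e^\varepsilon(y_e^{k+1})-D_e^\varepsilon(y_e^k)}\kappa\le-\tilde g_e^k\tilde y_e^k+\frac{(\tilde g_e^k)^2}{4\bar d}+8\bar d\varepsilon^2 .
$$

*Proof:* A frozen belief has $\tilde y_e^k=0$, so let $e$ be mobile. Drop the indices and write $a=a_e^k$. The left side is the mean of $-g\,\psi(t)w(t)$ over $t$ between $y_e^k$ and $y_e^{k+1}$, where $w(t)=a/a_e(t)$.

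By (4), $w\ge1/2$ and $|w-1|\le2\kappa\ell_a|g|$. Also $|\psi-\tilde y|\le\varepsilon+\kappa a|g|$. Using $|g|\le|\tilde g|+|g^\circ|$ and $|\psi|\le\omega$, we get
$$
|\psi w-\tilde y|\le\varepsilon+\frac{|\tilde g|}{8\bar d}+\kappa|g^\circ|\,(a+2\ell_a|\psi|).
$$
If $g^\circ\ne0$, Proposition 1(b) and Lemma 1 give $a\le\ell_a|\tilde y|\le2\ell_a(|\psi|+\varepsilon)$. We also have $\kappa\ell_a|g^\circ|\le1/16$ and $\kappa\ell_a|\tilde g|\le1/8$. Therefore
$$
-\tilde g\,\psi w\le-\tilde g\tilde y+2\varepsilon|\tilde g|+\frac{\tilde g^2}{8\bar d}+\tfrac12|g^\circ||\psi| .
$$
By Proposition 1(a), $-g^\circ\psi w\le-\frac12|g^\circ||\psi|$. Add these inequalities and use $2\varepsilon|\tilde g|\le\tilde g^2/(8\bar d)+8\bar d\varepsilon^2$. ■

Now define
$$
Q_k=\tfrac12(\tilde y^k)^\top L_n\tilde y^k+\sum_{\text{beliefs}}g_e^\circ\tilde y_e^k,\qquad
V_k^\varepsilon=E_k+\gamma Q_k+\frac c\kappa\sum_{\text{polar}}D_e^\varepsilon(y_e^k).
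$$
Lemma 2 and Proposition 1(a) give $Q_k\ge s_0\|v^k\|^2/2$.

*Lemma 5:* There are $\rho>0$ and $M\ge4$ such that, for all $\varepsilon>0$ and all $k$,
$$
\Delta V_k^\varepsilon\le-\rho\,(r_k^2+\|\Delta u^k\|^2)+K\varepsilon^2,\tag{11}
$$
$$
r_{k+1}>M\varepsilon\ \Longrightarrow\ V_{k+1}^\varepsilon\le V_k^\varepsilon.\tag{12}
$$

*Proof:* Omit $k$, and let $g_P$ collect the entries of $g$ at persistent beliefs. There $g_e=\tilde g_e$. If an own entry has weight different from $1$, its value of $\tilde g$ is minus a sum of $N-1$ entries of $g_P$. Hence (10), Lemma 2 and the Cauchy–Schwarz inequality give
$$
-\langle f-f^\circ,\tilde x\rangle\le-\mu\|\tilde y\|^2-\tfrac c2\tilde y^\top L_n\tilde y+c\sum_{\text{polar}}\tilde g_e\tilde y_e+c\sqrt N\|g_P\|\|\tilde y\| .
$$
The last term is at most $\frac\mu4\|\tilde y\|^2+\frac{Nc^2}\mu\|g_P\|^2$. Since $\|\tilde g\|^2\le2\bar d\,\tilde y^\top L_n\tilde y$, Lemma 4 yields
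$$
\frac c\kappa\sum_{\text{polar}}\Delta D_e^\varepsilon\le-c\sum_{\text{polar}}\tilde g_e\tilde y_e+\tfrac c2\tilde y^\top L_n\tilde y+K\varepsilon^2 .
$$
The gradient of $Q$ equals $g_e$ at beliefs and $\tilde g_e$ at own entries, and its Hessian is $L_n$. By (3),
$$
\Delta Q\le-\kappa(1-\kappa\bar d)\sum_{\text{beliefs}}a_e^kg_e^2+2\bar d\|\tilde y\|\|\Delta x\|+\bar d\|\Delta x\|^2 .
$$
The choice of $\gamma$ cancels the term in $\|g_P\|^2$. Combining these bounds with (8),
$$
\begin{aligned}
\Delta V^\varepsilon&\le-\tfrac{3\mu}4\|\tilde y\|^2-\tfrac1{4\alpha}\|\Delta u\|^2+\Theta\|\tilde y\|\|\Delta x\|+\gamma\bar d\|\Delta x\|^2+K\varepsilon^2\\
&\le-\tfrac\mu2\|\tilde y\|^2-\tfrac1{8\alpha}\|\Delta u\|^2+K\varepsilon^2 .
\end{aligned}
$$
The second step uses Young's inequality, $\gamma\bar d\le\Theta^2/\mu$ and $2\Theta^2/\mu\le1/(8\alpha)$. Both claims now follow from (9). ■

When $V^0$ is infinite, we cannot simply let $\varepsilon\to0$. The next proof instead builds a finite function from a maximal set of beliefs that stay away from equilibrium along a common subsequence.

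*Proposition 2:* $r_k\to0$. □

*Proof:* Call a mobile belief *singular* if $D_e^0(y_e^0)=\infty$. Then $y_e^\circ$ is an endpoint of $I_e$ and a zero of $a_e$, so $\xi_e^{k+1}/\xi_e^k\in[1/2,2]$ by Lemma 1. Choose an inclusion-maximal set $S$ of singular beliefs such that $\limsup_k\min_{e\in S}\xi_e^k>0$, where the empty set qualifies. Define
$$
W_k=E_k+\gamma Q_k+\frac c\kappa\sum_{\text{polar, nonsingular}}D_e^0(y_e^k)+\frac c\kappa\sum_{e\in S}\int_{y_e^0}^{y_e^k}\frac{t-y_e^\circ}{a_e(t)}\,dt .
$$

We first show that each term is bounded above. Fix $\varepsilon>0$ so small that, for every mobile belief, $a_e$ has no zero in $I_e$ at a distance in $(0,M\varepsilon]$ from $y_e^\circ$. Then $V_k^\varepsilon$ is bounded on $\{k:r_k\le M\varepsilon\}$, and hence for all $k$ by (12). The claim follows because $|t-y_e^\circ|\le2|\psi(t)|$ when $|t-y_e^\circ|\ge2\varepsilon$.

By the choice of $S$, the number $\bar W=\limsup W_k$ is then finite. Take an infinite set $\mathcal K$ along which $W_{k+1}\to\bar W$. Along $\mathcal K$, the values $\xi_e^{k+1}$ with $e\in S$ stay bounded away from zero, since otherwise their integrals would tend to $-\infty$ on a subsequence. By maximality, every singular $e\notin S$ has $\xi_e^{k+1}\to0$ along $\mathcal K$, and thus also $\xi_e^k\to0$.

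Now fix any $\varepsilon\in(0,1)$. For large $k\in\mathcal K$, the singular beliefs outside $S$ contribute nothing to $V_k^\varepsilon$ or $V_{k+1}^\varepsilon$. For each other mobile belief, (4) shows that its contributions to $\Delta W_k$ and $\Delta V_k^\varepsilon$ differ by at most
$$
\frac c\kappa\,\varepsilon\,\Big|\int_{y_e^k}^{y_e^{k+1}}\frac{dt}{a_e(t)}\Big|\le2c\bar d\omega\varepsilon .
$$
So $\Delta W_k\le-\rho r_k^2+K\varepsilon$ for large $k\in\mathcal K$. On the other hand, $\liminf_{k\in\mathcal K}\Delta W_k\ge0$ by the definition of $\bar W$. Since $\varepsilon$ is arbitrary, $r_k\to0$ along $\mathcal K$, and $r_{k+1}\to0$ along $\mathcal K$ by (9). This forces $S=\varnothing$ and $\bar W=0$.

Therefore $W_k\ge0$ and $W_k\to0$, which gives $\mathrm{dist}(u^k,\mathcal U)\to0$. Nonsingular polar beliefs converge because $D_e^0\ge\xi_e^2/2$. Persistent beliefs converge because $\gamma Q_k\to0$. Singular beliefs converge because the empty set is maximal. ■

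Under (5), we say that a mobile belief $e=(i,h)$ has *order* $p_e$ if $a_e(t)\asymp|t-x_h^*|^{p_e}$ for $t\in I_e$ near $x_h^*$. Thus $p_e=0$ if $a_e(x_h^*)>0$, and otherwise $p_e\ge1$ by Lipschitz continuity. All other beliefs are given order $0$.

*Proposition 3:* Let (5) hold, let every mobile belief have an order, and set $p=\max_ep_e$. If $p=0$, then $(y^k,u^k)$ converges linearly. If $p>0$, then $r_k=O(k^{-1/p})$. □

*Proof:* Here $g^\circ=0$, so $E_k+\gamma Q_k\le Kr_k^2$. If $p=0$, let $\varepsilon\downarrow0$ in (11). By Proposition 2, $V_k^0\asymp r_k^2$ for large $k$. Hence $r_k$ and $\|\Delta u^k\|$ decay geometrically.

Let $p>0$. Choose $\bar\xi\in(0,1]$, smaller than the length of every mobile cell, such that the order estimates hold within distance $\bar\xi$ of equilibrium.

*Step 1: there is $K_0$ such that $\sup_{t\ge k}r_t\le K_0r_k$ for all large $k$.* By Proposition 2, we may assume that $r_t$ is below any prescribed constant for $t\ge k$; in particular, $r_t\le\bar\xi/2$.

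We process the orders $q$ in decreasing sequence, ending with $q=0$. At each stage we have a level $\beta$, with $r_k\le\beta\le Kr_k$, such that all beliefs of order above $q$ satisfy $\xi_e^t\le\beta$ for all $t\ge k$. These beliefs contribute nothing to $V_t^\beta$. We start with $\beta=r_k$ and show that enlarging $\beta$ by a constant factor covers order $q$ as well.

Suppose that $q\le2$. Whenever $r_t\le M\beta$, including at $t=k$, the order estimates give $V_t^\beta\le K\beta^{2-q}$. By (12), this bound holds for all $t\ge k$. A mobile belief of order $q$ with $\xi_e^t\ge\beta$ satisfies
$$
D_e^\beta(y_e^t)\ge K^{-1}\beta^{2-q}\int_1^{\xi_e^t/\beta}(\tau-1)\tau^{-q}\,d\tau .
$$
The integral diverges as its upper limit grows, so $\xi_e^t\le K\beta$. For $q=0$, the bound $V_t^\beta\le K\beta^2$ also controls $E_t$ and $\gamma Q_t$, and gives $r_t\le K\beta$.

Suppose that $q>2$. That integral is now bounded, so we use a second induction, similar in spirit to oscillation estimates for reflection problems [19]. Sort the errors of the beliefs of order $q$ as $\xi_{(1)}^t\le\xi_{(2)}^t\le\cdots$. Assume that $\xi_{(j)}^t\le\beta$ for all $t\ge k$, which is vacuous for $j=0$.

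Consider a time $t_1\ge k$ with $\xi_{(j+1)}^{t_1}>M\beta$. Let $t_0>k$ be the start of the uninterrupted run of times, ending at $t_1$, on which this inequality holds. By Lemma 1, each of these errors changes by a factor of at most $2$ per step. Hence $\xi_{(j+1)}^{t_0}\le2M\beta$. Moreover, throughout the run, the same $j$ errors are at most $\beta$, while the others, forming a fixed set $S$, exceed $M\beta$.

For $e\in S$, write $D_e^\beta(y_e^t)$ as a time-independent quantity minus $T_e(\xi_e^t)$, where
$$
T_e(\xi)=\int_\xi^{\bar\xi}\frac{\tau-\beta}{a_e(y_e^\circ\pm\tau)}\,d\tau\asymp\xi^{2-q}\qquad(2\beta\le\xi\le\bar\xi/2)
$$
and the sign points into the cell. Fix $q'\in(2,q)$ above all orders smaller than $q$. On the run, the remaining terms of $V_t^\beta$ sum to a number in $[0,K\beta^{2-q'}]$. By (12), $V_{t_1}^\beta\le V_{t_0}^\beta$. Therefore
$$
K\big(\xi_{(j+1)}^{t_1}\big)^{2-q}\ge\sum_{e\in S}T_e(\xi_e^{t_1})\ge\sum_{e\in S}T_e(\xi_e^{t_0})-K\beta^{2-q'}\ge K^{-1}\beta^{2-q}-K\beta^{2-q'} .
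$$
For small $\beta$, this gives $\xi_{(j+1)}^{t_1}\le K\beta$. Enlarge $\beta$ and increase $j$. Both inductions have finitely many stages, so Step 1 follows.

*Step 2: the time needed to halve the error.* Let $R_k=\sup_{t\ge k}r_t$, with $k$ large, and suppose that $R_{k+T}>R_k/2$. By Step 1, $r_t>R_k/(2K_0)$ for $k\le t\le k+T$. Take $\varepsilon=\vartheta R_k$ with a small constant $\vartheta>0$. By (11), $V^\varepsilon$ decreases by at least $R_k^2/K$ at each of these steps. The order estimates give $V_k^\varepsilon\le KR_k^{2-p}$, so $T\le KR_k^{-p}$.

Passing from $R\le2^{-j}$ to $R\le2^{-j-1}$ thus takes at most $K2^{jp}$ iterations. Summing over $j$ gives $R_k=O(k^{-1/p})$. ■

*Theorem 1:* Under Standing Assumptions 1–6, Algorithm 1 has the following properties.

(i) $y^k\to\mathbf 1_N\otimes x^*$ if and only if (5) holds. In that case, the distance from $\lambda^k$ to $\{\mathbf 1_N\otimes\bar\lambda:\bar\lambda\text{ satisfies (2)}\}$ tends to zero.

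(ii) Suppose that (5) holds and every mobile belief has an order, and let $p=\max_ep_e$. If $p=0$, then $(y^k,z^k,\lambda^k)$ converges linearly. If $p>0$, then
$$
0<\limsup_{k\to\infty}\ k^{1/p}\,\|y^k-\mathbf 1_N\otimes x^*\|<\infty .
$$

(iii) If $F$ is affine, then $y^k$ converges to the unique biased equilibrium, whether or not (5) holds.

The necessity in (i) and the lower bound in (ii) hold for every rule that selects decisions in $\Omega$ while the beliefs follow (3). □

*Proof:* Lemma 1 gives the necessity in (i). Propositions 1 and 2, with Lemma 2, give the rest of (i) and (iii). Proposition 3 gives the upper bounds in (ii).

For the lower bound, suppose that $\|\tilde y^k\|=o(k^{-1/p})$, and take a belief of order $p\ge1$. By (3), for large $k$,
$$
|\Delta y_e^k|\le K(\xi_e^k)^p\|\tilde y^k\|\le K\xi_e^k\|\tilde y^k\|^p=\xi_e^k\cdot o(1/k).
$$
Since $\xi_e^k>0$ by Lemma 1, it follows that $\xi_e^k\ge k^{-o(1)}$, a contradiction. This argument does not use the decision rule. ■

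*Remark 1:* If every belief is persistent, then (5) is vacuous and $p=0$. Theorem 1 therefore gives linear convergence for all the susceptibilities of [1], including those that depend on an agent's whole estimate vector. □

## V. Illustrative examples

### A. The three stubborn attitudes

Let $\Omega=[0,1]^n$, and let each agent's beliefs be SE, SP or SN, with initial values in $(0,1)$. Every cell is $[0,1]$, so Algorithm 1 converges to $x^*$. The sharp rate is:

- $k^{-1/2}$, if an SN agent estimates a coordinate with $x_h^*=0$;
- otherwise $k^{-1}$, if an SE or SP agent estimates a coordinate with $x_h^*=1$;
- linear in all remaining cases.

An interior zero can change the outcome. Take two agents with $w_{12}=1$, $\Omega_i=[-1,1]$, $C=0$ and $b=1$. Let $J_1=\frac12(x_1-\frac12)^2$ and $J_2=\frac12(x_2-x_1)^2$, so that $x^*=(\frac12,\frac12)$. Agent 1 is unbiased and agent 2 is SN.

If agent 2 initially believes that $x_1$ is positive, then $x^k\to x^*$ linearly. If its initial belief is negative, its cell is $[-1,0]$. Theorem 1(iii) then gives $x^k\to(1/(2+2c),\,0)$.

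### B. Why the scheme of [1] must be changed

The proof in [1] relies on its Lemma 2, which states that $y\mapsto A(y)L_ny$ is cocoercive. This map need not be monotone. For two nodes with $w_{12}=1$, $A=\mathrm{diag}(1,1/5)$ and $y=(1,2)$, one has $y^\top ALy=-3/5$. The conclusion of the theorem can fail as well.

*Proposition 4:* There are a game satisfying Standing Assumptions 1–3, smooth susceptibilities with values in $[1/5,1]$, an initial condition and $\epsilon_0>0$ with the following property. For every relaxation $\delta\in[0,1)$ and all $c,\alpha>0$ with $1/c+\alpha c\le\epsilon_0$, Algorithm 1 of [1] satisfies $\|x^k-x^*\|\ge1$ for all $k$. □

*Proof:* Take $N=2$, $w_{12}=1$, $\Omega_i=[-5,5]$, $C=0$, $b=1$, and
$$
J_1=\tfrac\eta2x_1^2+x_1x_2,\qquad J_2=\tfrac\eta2x_2^2-x_1x_2 .
$$
Then $x^*=0$, and the multipliers do not affect $y$. In polar coordinates $(\varrho,\theta)$, let $\chi(\varrho)\in[0,1]$ be smooth, equal to $1$ on $[1,2]$, and zero near $0$ and on $[3,\infty)$. Set
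$$
m_{1,2}=\tfrac13\mp\tfrac16\chi\sin2\theta,\qquad a_h=m_h/(1-m_h)\in[1/5,1].
$$
The belief $v_h$ about $x_h$ has susceptibility $a_h$, evaluated at its holder's estimate vector. Own entries have weight $1$.

Consider the planar field $\dot w_h=-m_h(w)F_h(w)$. For $\eta=0$ and $\chi=1$, it satisfies
$$
\dot\varrho/\varrho=(1-\cos4\theta)/12,\qquad\dot\theta=(4+\sin4\theta)/12 .
$$
Thus $U=\log\varrho+\frac14\log(4+\sin4\theta)$ has $\dot U=1/12$. Fix $\eta\in(0,1)$ so small that $\dot U>0$ on the curve $U=\log2$, which lies in $1.3<\varrho<2$. On the circle $\varrho=4$, we have $\dot\varrho=-\eta\varrho/3<0$. The field therefore points strictly into the annulus $\mathcal A=\{U\ge\log2,\ \varrho\le4\}$ along its boundary.

The scheme of [1] sets $\bar y^k=(1-\delta)y^k+\delta\bar y^{k-1}$ and $y^{k+1}=\bar y^k-\alpha\Gamma(y^k)$, with own entries projected. Here $\Gamma$ has own entries $F_{p,h}(y)+c(x_h-v_h)$ and belief entries $-ca_h\cdot(x_h-v_h)$. While the projection is inactive, with $\tau=(1-\delta)\alpha$,
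$$
\bar y^{k+1}=\bar y^k-\tau\Gamma(y^k),\qquad y^{k+1}-\bar y^{k+1}=-\delta\alpha\Gamma(y^k).
$$
Start from $y^0=\bar y^{-1}=\mathbf 1_2\otimes x^0$ with $x^0\in\mathcal A$. Put $\epsilon=1/c+\alpha c$ and
$$
q^k=c(\bar x^k-\bar v^k),\qquad w_h^k=\bar x_h^k-\frac{q_h^k}{c\,(1+a_h(\bar x^k))} .
$$
For small $\epsilon$, we show by induction that $w^k\in\mathcal A$, $\|q^k\|_\infty\le10$ and $\|y^k-\bar y^k\|_\infty\le20\alpha$.

Under these bounds, the entries of $\Gamma(y^k)$ are $F_h+q_h^k+O(\epsilon)$ and $-a_hq_h^k+O(\epsilon)$, with $F_h$ and $a_h$ evaluated at $w^k$. Since $|F_h|\le6$ on $\mathcal A$, we get $\|\Gamma(y^k)\|_\infty\le20$. So the projection is inactive and the third bound persists. Substitution gives
$$
q_h^{k+1}=\big(1-\tau c(1+a_h)\big)q_h^k-\tau c\,(F_h+O(\epsilon)),\qquad
w_h^{k+1}=w_h^k-\tau\,(m_hF_h+O(\epsilon)).
$$
The first identity preserves $\|q^k\|_\infty\le10$. The second is a perturbed Euler step for a field pointing strictly into $\mathcal A$, so $w^{k+1}\in\mathcal A$. Finally, $\|x^k\|\ge1.3-O(\epsilon)\ge1$. ■

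The hypotheses of [1, Th. 1] allow every sufficiently large $c$ and every sufficiently small $\alpha$, so the example contradicts that theorem. It uses susceptibilities that depend on an agent's whole estimate vector, as [1, Standing Assumption 5] permits. It does not settle the behavior of that scheme for entrywise susceptibilities.

With $\delta=0$, the example is also an instance of our iteration with $\kappa=\alpha c$. Hence the choice $\gamma=0$, valid for polar beliefs, cannot be extended to persistent ones.

## VI. Conclusion

For strongly monotone games, Algorithm 1 needs no positive lower bound on Lipschitz, entrywise susceptibilities. Their zeros determine whether the estimates reach the v-GNE, and the orders of those zeros determine the rate. For affine pseudogradients, the cells cut out by the zeros also determine the limit when the v-GNE is not reached.

Several questions remain open. We have not identified the limit for nonlinear $F$ when (5) fails. Vanishing susceptibilities that depend on several estimates, or that act on the own entry of a coordinate with polar beliefs, are not covered. Neither are biased multiplier exchanges or merely monotone games, such as the numerical instance in [1].
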